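# The Worst Non-Separable Correlation: Guaranteed Ergodic Mutual Information of Rayleigh and Rician MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable model of a multiple-input multiple-output (MIMO) channel keeps the line-of-sight (LoS) component and the two one-sided correlation matrices, and discards the rest of the joint correlation. We ask how much ergodic mutual information (EMI) these data guarantee. For isotropic input and circularly symmetric Gaussian scattering, we answer in two cases: Rayleigh channels with arbitrary one-sided correlation matrices, and Rician channels with an arbitrary LoS matrix and white one-sided correlation matrices. Each answer is a closed-form expression that pairs the strongest modes of one side with the weakest modes of the other. It is a lower bound at every size and signal-to-noise ratio (SNR). It is attained per antenna when the arrays grow with fixed spectra, by channels with dependent entries that do not depend on the SNR. Both bounds follow from one inequality valid for every LoS matrix and joint correlation. For Rayleigh Weichselberger channels, the same pairing also minimizes the deterministic equivalent of the EMI.

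## I. Introduction

The correlation seen by a MIMO transmitter and the correlation seen by its receiver can be measured separately. The Kronecker model builds a channel from these two matrices alone. The Weichselberger model [2] and the Fourier plane-wave model of holographic MIMO [3] also describe how individual transmit and receive modes are coupled, which takes many more parameters.

Zhang, Song and Letaief [1] obtained the limiting distribution of the mutual information (MI) of such non-separable channels in the presence of an LoS component. In their numerical comparison, the non-separable channel has a larger EMI than the separable one. One might therefore hope that a separable fit errs on the safe side, and this leads to our question:

> If the LoS component and the two one-sided correlation matrices are known, how small can the EMI be, and which joint correlation makes it that small?

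The answer is the rate that remains valid however wrong the separability assumption is.

### A. Existing Works

**Evaluation for a given correlation.** The deterministic equivalent for independent entries with a mean and a variance profile is due to Hachem, Loubaton and Najim [8], and the corresponding fluctuations are treated in [1]. Zhuang *et al.* [9] allow a general covariance whose normalized eigenvalues stay away from zero and infinity. Gao *et al.* [10] bound the EMI from above by permanents. Hösli, Kim and Lapidoth [11] prove monotonicity in the LoS component for i.i.d. scattering.

**Comparison with separable models.** Oestges and Paulraj [5] and Özcelik and Oestges [6] exhibit joint correlations that outperform i.i.d. fading. Raghavan, Kotecha and Sayeed [4] analyze the Kronecker mismatch at extreme SNRs and explain why the fit tends to underestimate capacity. Nguyen *et al.* [7] propose better separable approximations. To our knowledge, the minimum over all joint correlations has not been determined.

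**Khintchine inequalities.** The closest mathematical results concern the expected nuclear norm of a Gaussian matrix. Lust-Piquard and Pisier [12] determine it up to a constant factor. Haagerup and Musat [13] obtain the best constant for complex Gaussian coefficients from a fourth-moment argument, and prove sharpness with the exterior-power matrices of Haagerup and Itoh [14]. We borrow both the fourth-moment identity and these matrices.

### B. Challenges

The minimization runs over covariance matrices of size $NM\times NM$, with no small parameter. A direct fourth-moment bound can lose an unbounded factor when the modes have unequal powers, because the strongest modes dominate that moment. We instead turn on the receive modes gradually and use the fourth moment only after truncation. An LoS component also interferes with the scattering. We remove the interference in the lower bound by subharmonicity, and cancel it exactly in the construction.

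### C. Contribution

- We prove a non-asymptotic lower bound on the EMI for every LoS matrix and every circularly symmetric Gaussian scattering component (Theorem 1).
- We find the worst-case EMI per antenna, in the large-array limit, for Rayleigh channels with arbitrary one-sided correlations (Theorem 2), and for an arbitrary LoS matrix with white one-sided correlations (Theorem 3). Both formulas are lower bounds at every finite size.
- For the model of [1], we give a closed-form bound when the LoS matrix is diagonal. Without LoS, we identify a coupling matrix that minimizes the deterministic equivalent (Propositions 1 and 2).

### D. Paper Organization

Section II formulates the problem and Section III states the results. Section IV proves the lower bounds, and Section V constructs the worst channels. Section VI gives examples and Section VII concludes.

*Notations:* Logarithms are natural. The symbol $\preceq$ denotes the positive semidefinite order, $(\cdot)^H$ the conjugate transpose, and $\|\cdot\|_F$, $\|\cdot\|_*$ the Frobenius and nuclear norms. Functions of Hermitian matrices are defined spectrally, and $x_+=\max(x,0)$.

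## II. System Model and Problem Formulation

### A. MIMO Communications

Consider $M$ transmit antennas, $N$ receive antennas, a channel $H\in\mathbb C^{N\times M}$ known to the receiver, and noise power $\zeta>0$. With isotropic Gaussian input, the MI is

$$C(H)=\log\det(I+\zeta^{-1}H^HH).$$

We take

$$H=A+Y,\qquad Y=\sum_k g_kB_k, \tag{1}$$

where $A$ and the $B_k$ are deterministic and the $g_k$ are i.i.d. $\mathcal{CN}(0,1)$. Every centered circularly symmetric Gaussian matrix $Y$ has this form. The one-sided correlation matrices and the scattered power are

$$R=\mathbb E\,YY^H,\qquad T=\mathbb E\,Y^HY,\qquad P=\operatorname{Tr}R=\operatorname{Tr}T>0.$$

We write $Y\in\mathcal G(R,T)$. The one-sided correlations are *white* if $R=rI_N$ and $T=tI_M$, in which case $P=Nr=Mt$.

### B. Non-Separable Correlation

The Kronecker member of $\mathcal G(R,T)$ is $P^{-1/2}R^{1/2}XT^{1/2}$, where $X$ has i.i.d. $\mathcal{CN}(0,1)$ entries.

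In the Weichselberger and holographic models of [1], the entries of $Y$ are independent in suitable bases. Their variances form the coupling matrix $S$, which is $\Sigma/M$ in the notation of [1]. Then $R$ and $T$ are diagonal and list the row sums $\rho_a$ and the column sums $\tau_b$ of $S$.

One coupling matrix will play a special role. Given ordered lists $(\rho_a)$ and $(\tau_b)$, each with sum $P$, cut $[0,P]$ into consecutive intervals $\mathcal I_a$ of lengths $\rho_a$. Cut it again into consecutive intervals $\mathcal J_b$ of lengths $\tau_b$, and put

$$S^-_{ab}=|\mathcal I_a\cap\mathcal J_b|. \tag{2}$$

We always list receive modes from weakest to strongest and transmit modes from strongest to weakest, so $S^-$ is the *opposite coupling*.

### C. Problem Formulation

We let the arrays grow with fixed spectra and define

$$C^-_L=\frac1L\inf\big\{\mathbb E\,C(A\otimes I_L+Y):\ Y\in\mathcal G(R\otimes I_L,\,T\otimes I_L)\big\}. \tag{3}$$

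Thus $C^-_1$ is the guaranteed EMI of the given system, and $\lim_L C^-_L$ is its large-array counterpart. Since $C$ depends only on $H/\sqrt\zeta$, we take $\zeta=1$ in Theorem 1 and in the proofs.

## III. Main Results

### A. A General Lower Bound

For $s\ge0$, let $w_s(x)=\min(1,s/x)$ for $x>0$ and $w_s(0)=1$. Define

$$G=(I+AA^H)^{-1},\qquad D=I+A^HA,\qquad K=G^{1/2}RG^{1/2},$$

$$T_s=\mathbb E\big[Y^HG^{1/2}w_s(K)G^{1/2}Y\big].$$

The matrix $T_s$ is continuous and piecewise linear in $s$, with $T_0=0$. Its derivative is denoted by $T_s'$.

**Theorem 1.** *Let $\zeta=1$. Every channel (1) satisfies $\mathbb E\,C(H)\ge\log\det D+\mathcal B$, where*

$$\mathcal B=\int_0^\infty\operatorname{Tr}\big[T_s'(D+sI+T_s)^{-1}\big]ds=\int_0^\infty\operatorname{Tr}\big[(D+sI)^{-1}-(D+sI+T_s)^{-1}\big]ds. \tag{4}$$

This bound depends on the joint correlation through $T_s$. The next two theorems eliminate that dependence without loss.

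### B. Rayleigh Channels with Arbitrary One-Sided Correlation

Let $\rho_1\le\dots\le\rho_N$ and $\tau_1\ge\dots\ge\tau_M$ be the eigenvalues of $R$ and $T$. Put $\rho(u)=\rho_a$ on $\mathcal I_a$ and $\tau(u)=\tau_b$ on $\mathcal J_b$.

**Theorem 2.** *Let $A=0$ and*

$$C_{\rm Ray}=\int_0^P\frac{\log\big(1+(\rho(u)+\tau(u))/\zeta\big)}{\rho(u)+\tau(u)}\,du. \tag{5}$$

*Then $C_L^-\ge C_{\rm Ray}$ for every $L\ge1$ and $\zeta>0$. Moreover, there are $Y_L\in\mathcal G(R\otimes I_L,T\otimes I_L)$ such that $L^{-1}\mathbb E\,C(Y_L)\to C_{\rm Ray}$ for every $\zeta>0$.*

### C. Rician Channels with White One-Sided Correlation

Let $x_1\le\dots\le x_N$ and $\tilde x_1\ge\dots\ge\tilde x_M$ be the eigenvalues of $AA^H$ and $A^HA$, including zeros.

**Theorem 3.** *Let $A$ be arbitrary, let $R=rI_N$ and $T=tI_M$, and put*

$$C_{\rm Ric}=C(A)+\frac{NM}{N+M}\int_0^1\log\left(1+\frac{(r+t)\,\zeta}{(\zeta+x_{\lceil Nu\rceil})(\zeta+\tilde x_{\lceil Mu\rceil})}\right)du. \tag{6}$$

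*Then $C_L^-\ge C_{\rm Ric}$ for every $L\ge1$ and $\zeta>0$. Moreover, there are $Y_L\in\mathcal G(rI_{NL},tI_{ML})$ such that $L^{-1}\mathbb E\,C(A\otimes I_L+Y_L)\to C_{\rm Ric}$ for every $\zeta>0$.*

For $N=M$, formula (6) becomes

$$C_{\rm Ric}=\frac12\sum_{i=1}^N\log\left[\Big(1+\frac{x_i}{\zeta}\Big)\Big(1+\frac{x_{N+1-i}}{\zeta}\Big)+\frac{2r}{\zeta}\right]. \tag{7}$$

For general $N$ and $M$, letting $\zeta\to0$ in (6) gives the multiplexing gain

$$\max\Big\{\operatorname{rank}A,\ \frac{NM}{N+M}\Big\}.$$

In the worst case, the multiplexing gains of the LoS and of the scattering do not add at all.

### D. Weichselberger and Holographic Channels

The lower bounds above apply to the channels of [1]. The minimizing sequences have dependent entries and lie outside that model, so we record two results within it.

**Proposition 1.** *Let $Y$ have independent entries with variances $S_{ab}$. Let $A$ be a rectangular diagonal matrix in the same bases, and put $y_a=[AA^H]_{aa}$ and $\tilde y_b=[A^HA]_{bb}$. Then*

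$$\mathbb E\,C(H)\ge C(A)+\sum_{a,b:\,S_{ab}>0}\frac{S_{ab}}{\rho_a+\tau_b}\log\left(1+\frac{(\rho_a+\tau_b)\,\zeta}{(\zeta+y_a)(\zeta+\tilde y_b)}\right).$$

This covers holographic channels whose LoS component is diagonal in the wavenumber domain. It requires neither a large array nor a positive lower bound on the variances.

**Proposition 2.** *Let $A=0$, and let $\overline C(S)$ be the deterministic equivalent of the EMI in [8] and [1, Lemma 1]. Among all coupling matrices with row sums $\rho_1\le\dots\le\rho_N$ and column sums $\tau_1\ge\dots\ge\tau_M$, the matrix $S^-$ minimizes $\overline C$ for every $\zeta>0$.*

Both propositions are proved in Appendix A.

### E. Comparison with Existing Works

**1. The fourth-moment bound.** The function $\log(1+x/\zeta)/x$ is convex, and $\mathbb E\operatorname{Tr}(Y^HY)^2=\operatorname{Tr}R^2+\operatorname{Tr}T^2=:m_2$. For $A=0$, Jensen's inequality therefore gives the elementary bound

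$$\mathbb E\,C(Y)\ge\frac{P^2}{m_2}\log\Big(1+\frac{m_2}{P\zeta}\Big). \tag{8}$$

Since $\int_0^P(\rho+\tau)\,du=m_2$, formula (5) is never smaller than (8). They coincide for white Rayleigh channels, so that special case needs only the classical argument and the example of [13], [14]. In general their ratio is unbounded (Section VI).

**2. Khintchine inequalities.** For $0<p<1$,

$$x^p=\frac{p\sin\pi p}{\pi}\int_0^\infty\log(1+x/\zeta)\,\zeta^{p-1}d\zeta.$$

Integrating Theorem 2 gives

$$\mathbb E\operatorname{Tr}(Y^HY)^p\ge\int_0^P\big(\rho(u)+\tau(u)\big)^{p-1}du. \tag{9}$$

The sequence $Y_L$ attains (9) asymptotically after division by $L$. This follows by dominated convergence, since $L^{-1}\mathbb E\,C(Y_L)\le M\log(1+P/(M\zeta))$. For $p=1/2$, the result of [13] is the best constant in a comparison of norms. Inequality (9) gives the asymptotically exact minimum for each prescribed pair of spectra.

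## IV. Proof of the Lower Bounds

### A. Step 1: Removing the Interference with the LoS Component

**Lemma 1.** *We have $\mathbb E\,C(A+Y)\ge\mathbb E\log\det(D+Y^HGY)$. If a realization satisfies $YD^{-1}A^HY=0$, then $C(A+Y)=\log\det(D+Y^HGY)$ for that realization.*

*Proof.* Put $V=D^{-1}A^HY$. The identity $AD^{-1}A^H=I-G$ gives, for $|z|=1$,

$$I+(A+zY)^H(A+zY)=(I+zV)^HD(I+zV)+Y^HGY. \tag{10}$$

For all $z\in\mathbb C$, the right side is the Gram matrix of the matrix obtained by stacking $D^{1/2}(I+zV)$ and $G^{1/2}Y$. By the Cauchy–Binet formula, its determinant is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic (Appendix B).

The mean over the unit circle is thus at least the value at $z=0$, which is $\log\det(D+Y^HGY)$. Since $zY$ and $Y$ have the same law, taking expectations proves the inequality.

If $YV=0$, then $V^2=0$ and $Y(I+V)=Y$. At $z=1$, the right side of (10) equals $(I+V)^H(D+Y^HGY)(I+V)$, and $\det(I+V)=1$. ∎

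### B. Step 2: A Matrix Fourth-Moment Inequality

**Lemma 2.** *Let $X=\sum_kg_kX_k$ satisfy $\mathbb E\,XX^H\preceq sI$. Let $D\succ0$ and $B=(D+sI+\mathbb E\,X^HX)^{-1}$. Then*

$$\mathbb E\big[X(D+X^HX)^{-1}X^H\big]\succeq\mathbb E\big[XBX^H\big].$$

*Proof.* Write $\eta(E)=\sum_kX_kEX_k^H$ and $\Theta=\mathbb E\,X^HX$. For $W\succ0$ we have $W^{-1}\succeq2B-BWB$, because the difference is $(W^{-1}-B)W(W^{-1}-B)$. Apply this to $W=D+X^HX$, multiply by $X$ and $X^H$, and take expectations.

Circular symmetry leaves two Wick pairings in the quartic term:

$$\mathbb E[XBX^HXBX^H]=\eta(B)^2+\eta(B\Theta B).$$

Let $\mathcal X=[X_1,X_2,\dots]$. Then $\eta(B)=\mathcal X(I\otimes B)\mathcal X^H$ and $\|\mathcal X\|^2\le s$, so $\eta(B)^2\preceq s\,\eta(B^2)$. Consequently,

$$\mathbb E\big[X(D+X^HX)^{-1}X^H\big]\succeq\eta\big(2B-B(D+sI+\Theta)B\big)=\eta(B).\qquad∎$$

### C. Step 3: Proof of Theorem 1

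Let $Z=G^{1/2}Y$ and $Z_s=w_s(K)^{1/2}Z$. Then

$$\mathbb E\,Z_sZ_s^H=Kw_s(K)\preceq sI,\qquad \mathbb E\,Z_s^HZ_s=T_s.$$

Put $\varphi(s)=\mathbb E\log\det(D+Z_s^HZ_s)$. Almost surely, $Z$ has no component in $\ker K$, so $\varphi(0)=\log\det D$. For $s\ge\|K\|$, we have $\varphi(s)=\mathbb E\log\det(D+Y^HGY)$.

Let $\Pi_s$ be the spectral projection of $K$ on $(s,\infty)$. Except at finitely many $s$,

$$\frac{d}{ds}w_s(K)=s^{-1}\Pi_sw_s(K),\qquad T_s'=s^{-1}\,\mathbb E\,Z_s^H\Pi_sZ_s.$$

The function under the expectation in $\varphi$ is Lipschitz in $s$, with a constant proportional to $\|Z\|_F^2$. We may therefore differentiate, and Lemma 2 gives

$$\varphi'(s)=s^{-1}\,\mathbb E\operatorname{Tr}\big[\Pi_sZ_s(D+Z_s^HZ_s)^{-1}Z_s^H\big]\ge\operatorname{Tr}\big[T_s'(D+sI+T_s)^{-1}\big].$$

Integration and Lemma 1 prove the bound with the first integral in (4).

The function $\log\det(D+sI+T_s)-\log\det(D+sI)$ vanishes at $0$ and at $\infty$. Its derivative is the difference of the two integrands in (4), so the two integrals agree. ∎

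The same integration by parts, for scalars $d,q,\rho,\tau>0$, gives

$$\int_0^\infty\left[\frac1{d+s}-\frac1{d+s+\tau\min(q,s/\rho)}\right]ds=\int_0^{q\rho}\frac{(\tau/\rho)\,ds}{d+s+s\tau/\rho}=\frac{\tau}{\rho+\tau}\log\Big(1+\frac{q(\rho+\tau)}d\Big). \tag{11}$$

### D. Step 4: The Lower Bound in Theorem 2

Tensoring the data with $I_L$ multiplies (5) and (6) by $L$. It therefore suffices to treat $L=1$, here and in Step 5.

For $A=0$ we have $D=I$ and $K=R$. The second integrand in (4) is $\operatorname{Tr}f_s(T_s)$, where

$$f_s(x)=\frac1{1+s}-\frac1{1+s+x}$$

is concave and vanishes at $0$. Fix $s$ and put $\xi_b=\int_{\mathcal J_b}w_s(\rho(u))\,du$. We claim that the eigenvalues of $T_s$ are majorized by $(\xi_1,\dots,\xi_M)$.

Let $(u_a)$ be an orthonormal eigenbasis of $R$, and let $\Pi$ be an orthogonal projection of rank $k$ on $\mathbb C^M$. The numbers $m_a=\mathbb E\|u_a^HY\Pi\|^2$ satisfy

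$$0\le m_a\le\rho_a,\qquad \sum_am_a=\operatorname{Tr}\Pi T\le\tau_1+\dots+\tau_k.$$

The weights $w_s(\rho_a)$ are nonnegative and nonincreasing in $a$. Under these constraints, the weighted sum of the $m_a$ is largest when the first indices are filled first. Hence

$$\operatorname{Tr}\Pi T_s=\sum_aw_s(\rho_a)m_a\le\int_0^{\tau_1+\dots+\tau_k}w_s(\rho(u))\,du=\xi_1+\dots+\xi_k,$$

with equality for $k=M$. Ky Fan's principle proves the claim.

If $\tau_b>0$, then $\xi_b$ is the average of $\tau_bw_s(\rho(u))$ over $\mathcal J_b$. Majorization and Jensen's inequality give

$$\operatorname{Tr}f_s(T_s)\ge\sum_bf_s(\xi_b)\ge\int_0^P\frac{f_s\big(\tau(u)w_s(\rho(u))\big)}{\tau(u)}\,du.$$

Integrating over $s$ and using (11) with $d=q=1$ yields (5). ∎

### E. Step 5: The Lower Bound in Theorem 3

Let $u_a$ and $v_b$ be orthonormal eigenvectors of $AA^H$ and $A^HA$ for $x_a$ and $\tilde x_b$. Put

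$$q_a=\frac1{1+x_a},\qquad\tilde q_b=\frac1{1+\tilde x_b},\qquad S_{ab}=\mathbb E|u_a^HYv_b|^2.$$

The matrix $S$ has row sums $r$ and column sums $t$. Since $K=rG$,

$$T_s=\sum_a\min(q_a,s/r)\,\mathbb E[Y^Hu_au_a^HY]\preceq\frac{st}{r}I,\qquad T_s'=\frac1r\sum_{a:\,rq_a>s}\mathbb E[Y^Hu_au_a^HY]\succeq0.$$

Using the first integral in (4), we obtain

$$\mathcal B\ge\sum_{a,b}\frac{S_{ab}}r\int_0^{rq_a}\frac{ds}{\tilde q_b^{-1}+s(r+t)/r}=\sum_{a,b}S_{ab}\,c_{ab},\qquad c_{ab}=\frac{\log\big(1+(r+t)q_a\tilde q_b\big)}{r+t}. \tag{12}$$

It remains to minimize over $S$. We have

$$c_{ab}=\int_0^{q_a}\!\!\int_0^{\tilde q_b}\frac{d\beta\,d\alpha}{(1+(r+t)\alpha\beta)^2}.$$

Thus $\sum S_{ab}c_{ab}$ is an integral, against a positive kernel, of the mass that $S$ gives to $\{a:q_a>\alpha\}\times\{b:\tilde q_b>\beta\}$. The first set is an initial segment of indices, and the second is a terminal segment. By (16) in Appendix B, the matrix $S^-$ built from $\rho_a=r$ and $\tau_b=t$ minimizes all these masses simultaneously.

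Finally, $P/(r+t)=NM/(N+M)$, so $\sum S^-_{ab}c_{ab}$ is the second term of (6). ∎

## V. Construction of the Worst Channels

Fix $0<\varepsilon<1/5$. For all large $L$, we will construct $Y'$ of the form (1) such that

$$\mathbb E\,Y'Y'^H\preceq R\otimes I_L,\qquad\mathbb E\,Y'^HY'\preceq T\otimes I_L,\qquad\mathbb E\|Y'\|_F^2\ge(1-5\varepsilon)LP, \tag{13}$$

and such that $L^{-1}\mathbb E\,C(A\otimes I_L+Y')$ is at most (5) or (6), respectively. All choices depend only on ratios of powers and on the order of the modes. The same $Y'$ therefore serves every $\zeta$.

### A. Step 1: Completing the One-Sided Correlations

We first show that such a $Y'$ suffices. The deficits $\Delta_R\succeq0$ and $\Delta_T\succeq0$ in the first two relations of (13) have the same trace $\delta\le5\varepsilon LP$. If $\delta>0$, add to $Y'$ an independent Kronecker channel $Y''\in\mathcal G(\Delta_R,\Delta_T)$. The sum has exactly the required one-sided correlations.

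The function $\sigma\mapsto\log(1+\sigma^2/\zeta)$ has Lipschitz constant $\zeta^{-1/2}$. By Mirsky's inequality, the EMI increases by at most

$$\zeta^{-1/2}\,\mathbb E\|Y''\|_*\le\sqrt{LM\delta/\zeta}\le L\sqrt{5\varepsilon MP/\zeta}.$$

Letting $\varepsilon$ tend to zero slowly with $L$, and using the lower bounds, gives the sequences in Theorems 2 and 3.

### B. Step 2: The Building Block

Let $\Lambda^m$ be the $m$-th exterior power of $\mathbb C^d$, of dimension $n_m=\binom dm$. For $g\sim\mathcal{CN}(0,I_d)$, define

$$F_m:\Lambda^{m-1}\to\Lambda^m,\qquad F_mv=g\wedge v.$$

These are the matrices of [13], [14]. They are linear in $g$, and $F_{m+1}F_m=0$. Evaluation on the standard wedge basis gives

$$\mathbb E\,F_mF_m^H=mI,\qquad\mathbb E\,F_m^HF_m=(d-m+1)I.$$

Rotating $g$ to a coordinate axis shows that $F_m$ has exactly $\binom{d-1}{m-1}=(m/d)n_m$ nonzero singular values, all equal to $\|g\|$.

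Given $\rho,\tau>0$, put $\nu=\rho/(\rho+\tau)$. A *$(\rho,\tau)$-block of level $m$* is the matrix

$$E=\sqrt{(1-\varepsilon)(\rho+\tau)/d}\;F_m.$$

Fix an integer $J\ge1$. If $d$ is large and $\nu d-J\le m\le\nu d$, then

$$(1-2\varepsilon)\rho I\preceq\mathbb E\,EE^H\preceq\rho I,\qquad\mathbb E\,E^HE\preceq\tau I,\qquad\frac{n_{m-1}}{n_m}=\frac m{d-m+1}\le\frac\rho\tau. \tag{14}$$

The rank of $E$ is at most $\nu n_m$, and $\mathbb E\|g\|^2=d$. By Jensen's inequality, for every $\beta>0$,

$$\mathbb E\log\det(I+\beta E^HE)\le n_m\rho\,\frac{\log(1+\beta(\rho+\tau))}{\rho+\tau}. \tag{15}$$

### C. Step 3: Rayleigh Channels

Work in eigenbases of $R$ and $T$, so that each mode carries a copy of $\mathbb C^L$. Take $J=1$, and fix $d$ large enough for all the pairs $(\rho_a,\tau_b)$ with $S^-_{ab}>0$.

For each such pair, put $m=\lfloor d\rho_a/(\rho_a+\tau_b)\rfloor$. Place

$$\big\lfloor LS^-_{ab}/(\rho_an_m)\big\rfloor$$

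copies of the $(\rho_a,\tau_b)$-block of level $m$ between transmit mode $b$ and receive mode $a$.

These copies use at most $LS^-_{ab}/\rho_a$ receive dimensions. By (14), they use at most $LS^-_{ab}/\tau_b$ transmit dimensions. Summing over $b$, and over $a$, shows that all blocks fit on disjoint coordinates.

Let $Y'$ be their direct sum. It satisfies (13) for large $L$ by (14). By (15) with $\beta=1$, its EMI is at most $LC_{\rm Ray}$. This completes the proof of Theorem 2. ∎

### D. Step 4: Rician Channels

Here the blocks must also satisfy the equality condition of Lemma 1. We arrange that $Y'$ raises the level of an exterior power by one while $A$ preserves it.

Transposition preserves the MI and the class (1), so assume $N\ge M$. Work in singular bases of $A$, relabelled so that $A$ is diagonal. Then receive mode $b$ and transmit mode $b$ are joined by $A$ for $b\le M$. Let $S$ be the correspondingly relabelled matrix $S^-$ of Section IV-E, and relabel $q_a$, $\tilde q_b$ and $c_{ab}$ in the same way.

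*Dividing the modes among levels.* For $a>M$, put $\pi_a(0)=1$ and $\pi_a(j)=0$ for $j\ge1$. For $b\le M$, put

$$\pi_b(0)=\varepsilon,\qquad\pi_b(j+1)=(1-\varepsilon)\sum_{a=1}^N\frac{S_{ab}}t\,\pi_a(j).$$

The remainders $e_a(j)=1-\sum_{i\le j}\pi_a(i)$ vanish for $a>M$. For $b\le M$ they satisfy

$$e_b(j+1)=(1-\varepsilon)\sum_a\frac{S_{ab}}t\,e_a(j).$$

Hence $0\le e_a(j)\le(1-\varepsilon)^j$. Choose $J$ so that $\sum_{j<J}\pi_a(j)\ge1-\varepsilon$ for all $a$. Then fix a large $d$, and put $m_j=\lfloor dr/(r+t)\rfloor-j$.

Split the space $\mathbb C^L$ of receive mode $a$ orthogonally into

$$\ell_{aj}=\big\lfloor L\pi_a(j)/n_{m_j}\big\rfloor$$

copies of $\Lambda^{m_j}$, for $0\le j\le J$, and an unused remainder. For $b\le M$, use the same splitting for transmit mode $b$ as for receive mode $b$.

*Placing the blocks.* For $j<J$, take

$$k_{abj}=\big\lfloor(1-\varepsilon)L\,\pi_a(j)S_{ab}/(r\,n_{m_j})\big\rfloor$$

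copies of the $(r,t)$-block of level $m_j$, all built from the same vector $g$. Each maps a summand $\Lambda^{m_{j+1}}$ of transmit mode $b$ to a summand $\Lambda^{m_j}$ of receive mode $a$.

No summand needs to be used twice on either side. Indeed, $\sum_bk_{abj}\le\ell_{aj}$ because $S$ has row sums $r$. By the definition of $\pi_b$ and (14),

$$\sum_ak_{abj}\le\frac{t}{r}\,\frac{L\pi_b(j+1)}{n_{m_j}}\le\frac{L\pi_b(j+1)}{n_{m_{j+1}}},$$

so this integer is at most $\ell_{b,j+1}$.

Let $Y'$ be the resulting direct sum. The first two relations in (13) follow from (14). Its power is at least $(1-2\varepsilon)(1-\varepsilon)^2LP-O(1)$, where the $O(1)$ term does not depend on $L$. This gives the third relation for large $L$.

*Evaluating the EMI.* In each receive summand, the output of $Y'$ has the form $g\wedge v$. The matrix $(D^{-1}A^H)\otimes I_L$ maps that summand by a scalar to the identical transmit summand, or to zero. There, $Y'$ is either zero or another wedge with $g$. Since $g\wedge g=0$,

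$$Y'\big((D^{-1}A^H)\otimes I_L\big)Y'=0,$$

and the equality in Lemma 1 applies.

On a block between modes $b$ and $a$, the matrices $G\otimes I_L$ and $D^{-1}\otimes I_L$ act as the scalars $q_a$ and $\tilde q_b$. Applying (15) with $\beta=q_a\tilde q_b$ gives

$$\mathbb E\,C(A\otimes I_L+Y')\le LC(A)+\sum_{a,b,j}k_{abj}\,n_{m_j}r\,c_{ab}\le L\Big(C(A)+\sum_{a,b}S_{ab}c_{ab}\Big)=LC_{\rm Ric}.$$

This completes the proof of Theorem 3. ∎

## VI. Numerical Examples

The values below are evaluations of the formulas, not simulations.

### A. Impact of the LoS Component

Table I evaluates (7) for $N=M$ and $\zeta=1$. For comparison, the large-system EMI of i.i.d. Rayleigh fading is $1.89$ nats per antenna at $r=10$ and $5.97$ at $r=1000$.

**Table I. Rates in nats per antenna.**

| Eigenvalues of $AA^H$ | $r$ | LoS alone | Guaranteed EMI |
|---|---|---|---|
| all $0$ | $10$ | $0$ | $1.52$ |
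| all $0$ | $1000$ | $0$ | $3.80$ |
| half $20$, half $0$ | $10$ | $1.52$ | $1.86$ |
| all $10$ | $10$ | $2.40$ | $2.47$ |

### B. Impact of Unequal Mode Powers

Let $A=0$ and $N=M=2k+1$, and let both $R$ and $T$ have eigenvalues $k,1,\dots,1$. Then

$$C_{\rm Ray}=\frac{2k}{k+1}\log\Big(1+\frac{k+1}\zeta\Big)+\frac k2\log\Big(1+\frac2\zeta\Big).$$

The guaranteed multiplexing gain exceeds $k/2$, whereas (8) certifies less than $9/2$.

With the same form of spectrum and $N=M=k+1\ge2$, the matrix $S^-$ is supported on one row and one column. The corresponding Weichselberger channel has rank $2$, while its Kronecker fit has rank $k+1$. A separable fit can therefore overestimate the EMI by an arbitrarily large factor, even when the entries are independent.

## VII. Conclusion and Future Works

For isotropic input, we determined the large-array worst-case EMI of Rayleigh channels with prescribed one-sided correlations, and of Rician channels with a prescribed LoS matrix and white one-sided correlations. Both expressions are lower bounds at every size and SNR.

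When an LoS component and non-white correlations are present together, Theorem 1 still applies, but we do not know the exact worst case. The exact minimum at a fixed finite size also remains open, as does the exact finite-size minimum over channels with independent entries.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $q_a=(1+y_a)^{-1}$ and $d_b=1+\tilde y_b$. The matrices $D$, $K$ and $T_s$ are diagonal. For $\tau_b>0$,

$$[T_s]_{bb}=\sum_{a:\,S_{ab}>0}\frac{S_{ab}}{\tau_b}\cdot\tau_b\min(q_a,s/\rho_a).$$

The weights $S_{ab}/\tau_b$ sum to one. Apply Jensen's inequality to the concave function $x\mapsto(d_b+s)^{-1}-(d_b+s+x)^{-1}$ in the second integral of (4). Then integrate each term by (11). ∎

*Proof of Proposition 2.* For $A=0$ and $\zeta=1$, the deterministic equivalent is

$$\overline C(S)=-\sum_a\log z_a-\sum_b\log\tilde z_b-z^TS\tilde z,$$

where the positive vectors $z$ and $\tilde z$ solve

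$$z_a^{-1}=1+(S\tilde z)_a,\qquad\tilde z_b^{-1}=1+(S^Tz)_b.$$

We use a variational form of the kind familiar from quadratic vector equations [17]. These equations are the stationarity conditions of

$$\Psi_S(z,\tilde z)=z^TS\tilde z+\sum_a(z_a-1-\log z_a)+\sum_b(\tilde z_b-1-\log\tilde z_b).$$

This function is convex in $(\log z,\log\tilde z)$, and its stationary value is $\overline C(S)$. Hence $\overline C(S)=\min\Psi_S$.

Take a minimizer. Rearrange $z$ into a nonincreasing vector $z'$, and $\tilde z$ into a nondecreasing vector $\tilde z'$. The last two sums in $\Psi_S$ do not change.

The sets $\{z'>\alpha\}$ and $\{\tilde z'>\beta\}$ have the same cardinalities as before, and now consist of the weakest modes on each side. By (16), the $S^-$-mass of their product is at most the $S$-mass of $\{z>\alpha\}\times\{\tilde z>\beta\}$. Integrating over $\alpha,\beta>0$ gives $z'^TS^-\tilde z'\le z^TS\tilde z$. Therefore

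$$\overline C(S^-)\le\Psi_{S^-}(z',\tilde z')\le\overline C(S).\qquad∎$$

## Appendix B. Useful Results

*1. Subharmonicity [16].* If $p_1,\dots,p_k$ are polynomials, not all zero, then $\log\sum_i|p_i(z)|^2$ is subharmonic. Its mean over the unit circle is at least its value at $0$.

*2. Ky Fan's principle and majorization [15].* The sum of the $k$ largest eigenvalues of a Hermitian matrix $W$ is the maximum of $\operatorname{Tr}\Pi W$ over orthogonal projections of rank $k$. If a vector $\lambda$ is majorized by $\xi$ and $f$ is concave, then $\sum f(\lambda_i)\ge\sum f(\xi_i)$.

*3. Mirsky's inequality [15].* The ordered singular values satisfy $\sum_i|\sigma_i(X+E)-\sigma_i(X)|\le\|E\|_*$.

*4. The Hoeffding–Fréchet bound.* If $S$ is nonnegative with row sums $\rho_a$, column sums $\tau_b$ and total mass $P$, then for all index sets $\mathcal U$ and $\mathcal V$,

$$\sum_{a\in\mathcal U,\,b\in\mathcal V}S_{ab}\ge\Big(\sum_{a\in\mathcal U}\rho_a+\sum_{b\in\mathcal V}\tau_b-P\Big)_+. \tag{16}$$

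This follows from inclusion–exclusion. By (2), equality holds for $S=S^-$ when $\mathcal U$ is an initial segment and $\mathcal V$ is a terminal segment.
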